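# Every Distribution-Free Treatment Effect Estimator Yields an Outcome Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects are often simpler than outcomes, and methods such as PairNet try to learn them without imputing missing outcomes. We bound how much any such method can gain. Consider bounded outcomes, propensities in $[\eta,1-\eta]$, an arbitrary class of baseline functions, and an effect that is constant on each of $D$ known subgroups. Suppose an algorithm attains root mean squared effect error $\epsilon$ from $n$ units, for every covariate distribution and every such propensity. With polynomial overhead in time, we turn it into a learner for the baseline. When the subgroups are balanced, the learner uses $\tilde O(n^2/D)$ exactly labelled examples. On all but any fixed fraction of the population, its error is at most any fixed number above $\epsilon/(2(1-2\eta))$. The pair loss shows that this constant is optimal, and that $n^2/D$ is optimal at fixed accuracy. With weaker accuracy, the reduction also works from two noisy labels per example. If the algorithm uses a propensity model that includes randomized trials, exact labels yield nuisance estimates whose errors have product $O(\epsilon)$ on most of the population. For Boolean baselines that are hard to learn, no efficient estimator improves on the worst-case error of the difference in means by a constant factor.

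## 1. Introduction

An observational dataset records each individual under one treatment only. Many estimators of the individual treatment effect (ITE) therefore fit an outcome model first and use it to fill in what is missing. This can seem wasteful, since the outcome may be a very complicated function of the covariates even when the effect is simple. PairNet (Nagalapatti et al., 2024) instead trains on differences between observed outcomes of nearby treated and control units.

Pairs can help a great deal. With $K$ covariate values, a constant effect can be estimated from about $\sqrt K$ units, whereas learning the outcomes takes about $K$ (Zeng et al., 2024). Could another loss save more than a square root? Could an efficient method remove confounding by a baseline that no efficient method can learn?

For estimators that work under every covariate distribution and every propensity with strict overlap, we answer both questions in the negative. We treat the estimator as a black box and extract an outcome model from it. Our contributions are as follows.

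1. An estimator of $D$ subgroup effects with error $\epsilon$ on $n$ units yields a baseline learner with error essentially $\epsilon/(2(1-2\eta))$. For balanced subgroups, it uses $\tilde O(n^2/D)$ exactly labelled examples (Theorem 5.3). The class of bounded baselines is arbitrary. The pair loss shows that the constant is optimal, and so is the sample size at fixed accuracy (Proposition 5.7).
2. Two noisy labels per example suffice for mean squared error $O(\epsilon)$ (Theorem 5.4). Under Gaussian noise of known variance, and for classes closed under rescaling, ordinary observational data suffice (Corollary 5.5).
3. In any joint model of baseline and propensity that includes randomized trials, an effect estimator yields a learner, from exact labels, whose two errors have a small product (Theorem 5.6). This is the condition on which doubly robust methods rely.
4. For rescaled Boolean baselines, efficient effect estimation is equivalent to efficient learning with random classification noise. If the class is hard to learn even without noise, the difference in means is essentially the best efficient estimator (Corollary 5.8).

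## 2. Problem Statement

We observe i.i.d. units $(X,T,Y)$ with $X\in\mathcal X$ and $T\in\{0,1\}$. Let $\pi(x)=\Pr(T=1\mid X=x)$ and $\mu_t(x)=\mathbb E[Y\mid X=x,T=t]$. Write

$$\mu_t(x)=g(x)+(t-\tfrac12)\tau(x).$$

We call $g$ the *baseline* and $\tau$ the *effect*. A known map $j:\mathcal X\to[D]$ defines subgroups, with $1\le D\le n$. A distribution is *balanced* if every subgroup has probability at most $2/D$. When $D=1$, every distribution is balanced.

**Assumptions.**

- **A1 (Overlap).** $\eta\le\pi\le1-\eta$ for a known $\eta\in(0,\frac12)$.
- **A2 (Identification).** Consistency and unconfoundedness hold, so that $\tau$ is causal.
- **A3 (Boundedness).** $0\le g\le1$, $|\tau|\le1$ and $|Y|\le3$.

**Definition 2.1.** Let $\mathcal M$ be a set of pairs $(g,\pi)$ and let $\epsilon\in(0,1]$. An *$(n,\epsilon)$-estimator for $\mathcal M$* is a randomized algorithm that maps $n$ units to $\hat\tau\in[-1,1]^D$ and has ITE risk

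$$\mathbb E\big(\hat\tau_{j(X)}-\tau(X)\big)^2\le\epsilon^2 .$$

This must hold for every law satisfying A1–A3 in which $(g,\pi)\in\mathcal M$ and $\tau$ is constant on subgroups, whatever the distribution of $X$. An estimator *for a class $\mathcal G$* is an estimator for all pairs with $g\in\mathcal G$.

Methods that output a function $\hat\tau(\cdot)$ are covered. Draw $n$ more units and evaluate the function at the first unit in each subgroup, returning $0$ if there is none. This adds at most $D/n$ to the risk. Methods that model $\mu_0$ instead of $g$ are covered if their class includes subgroup intercepts.

A *reduction* is a learner that calls the estimator as a subroutine and knows nothing else about $\mathcal M$. Its training and prediction times, counting each call as one step, must be polynomial in $n$ and the reciprocals of the accuracy parameters. Probabilities below are over the training data, all internal randomness, and a fresh $X$.

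**Challenges.** The estimator returns only $D$ numbers and need not represent $g$ internally. It may also behave arbitrarily outside its model. In particular, it need not work on residuals, because $g$ minus a current fit need not belong to $\mathcal G$.

## 3. Related Work

### 3.1 Training with pseudo-outcomes

The X-, R- and DR-learners (Künzel et al., 2019; Nie & Wager, 2021; Kennedy, 2023) and double machine learning (Chernozhukov et al., 2018) reduce effect estimation to regression. Gu (2026) studies the best use of a black-box regression method. Jin & Syrgkanis (2025) prove that the doubly robust error is optimal when only the accuracy of given nuisance fits is known. Our reductions go in the opposite direction, and they apply to estimators that exploit the structure of a particular class.

### 3.2 Training without pseudo-outcomes

Nagalapatti et al. (2024) bound ITE risk by the pair loss and a discrepancy between neighbors. Gao & Han (2020) show that close pairs are nearly minimax for low Hölder smoothness. Further rates for smoothness classes appear in Kennedy et al. (2024), Hou & Li (2026) and Liu & Neykov (2026). Zeng et al. (2024) treat discrete covariates. These results concern specific classes and place no limit on computation. We borrow an idea from their lower bounds: confounding can offset an effect so that a single unit reveals nothing. Bhattacharya & Sen (2025) obtain computational barriers from a different source, interference between units.

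### 3.3 Learning from distinguishers

Turning a distinguisher into a predictor goes back to Yao (1982) and Blum et al. (1993). Vadhan (2017) and Kothari & Livni (2018) relate Boolean learning to refutation, the latter with cubic sample overhead. These are the closest precedents for our argument.

Repeatedly improving a forecast that a test rejects is the method of Dwork et al. (2021). Multiplicative use of conditional acceptance probabilities appears in Etesami et al. (2020), and our balancing filter is that of Bradley & Schapire (2007). Johnson et al. (2024) use paired labels to measure a forecast's error. Our contribution is to encode the unlearned part of a baseline in valid observational studies, so that these tools apply with no loss in accuracy and with one hidden bit per subgroup.

## 4. The Reduction

**An illustration.** Let $g(x)=\frac12+\gamma s(x)$ with $s(x)=\pm1$, and choose a secret sign $\sigma$. Treat each unit with probability $\frac12-\sigma s(x)(\frac12-\eta)$, and give the treatment the effect $2(1-2\eta)\gamma\sigma$. If $s(x)$ were a fresh fair coin for each unit, confounding would cancel the effect exactly, and a two-valued outcome would carry no information about $\sigma$. An accurate estimator nevertheless gains information about $\sigma$. It must therefore be able to tell $s(x)$ from a coin.

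We now make this general. Let $(X,V)\sim P$, where the label $V$ lies in a finite set $\mathcal V$. A *forecast* is a strictly positive conditional distribution $q(v\mid x)$.

**Definition 4.1.** Let $\kappa\in(0,1]$. A *$\kappa$-scheme* for $q$ consists of a filter $a(x,v)\in[0,1]$, two channels $W_\pm(o\mid x,v)$ into a set of at most five symbols, and a randomized decoder. The filter keeps an example with probability $a(X,V)$. Let $p=\mathbb E\,a(X,V)$, and let $p_j$ be the probability that a kept example lies in subgroup $j$. We require two properties.

- **S1 (Masking).** For all $x$ and $o$, the sum $\sum_v q(v\mid x)a(x,v)W_\pm(o\mid x,v)$ is the same for both signs. We write $\bar W(o\mid x)$ for its normalization over $o$.
- **S2 (Decoding).** Suppose $p>0$. Draw $\sigma$ uniformly from $\{\pm1\}^D$, draw $n$ kept examples, and draw $O_k\sim W_{\sigma_{j(X_k)}}(\cdot\mid X_k,V_k)$. From $(X_k,O_k)_{k\le n}$ the decoder returns $\hat\sigma\in[-1,1]^D$ with $\sum_jp_j\,\mathrm{err}_j\le1-\kappa$, where $\mathrm{err}_j=\mathbb E(\hat\sigma_j-\sigma_j)^2$.

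In our applications the channels generate a treatment and an outcome, and the decoder runs the estimator.

**Algorithm 1: one update of a forecast.**

1. Draw $\sigma$ and $(X_k,O_k)_{k\le n}$ as in S2. Draw $I$ uniformly from $[n]$.
2. Filter $\nu=1+\lfloor\kappa D/4\rfloor$ further examples. Let $S$ be the set of subgroups of those kept.
3. For $b=1,\dots,J$, with $J=\lceil8n/\kappa\rceil$, store fresh decoder coins and independent draws $O_k^b\sim\bar W(\cdot\mid X_k)$ for $k>I$.
4. To evaluate the new forecast at $x$, let $j=j(x)$. If $j\notin S$ or $a(x,\cdot)\equiv0$, return $q(\cdot\mid x)$.
5. For each $o$ and $b$, run the decoder with $(x,o)$ in position $I$, and with $O_k^b$ replacing $O_k$ for every $k>I$ in subgroup $j$. Let $\hat M(x,o)$ be the average over $b$ of $1+\sigma_j\hat\sigma_j/2$.
6. Return $q'=q\,(1-a+a\rho)$, where

$$\hat u(x,o)=\frac{\hat M(x,o)}{\sum_{o'}\bar W(o'\mid x)\hat M(x,o')},\qquad \rho(x,v)=\sum_oW_{\sigma_j}(o\mid x,v)\,\hat u(x,o).$$

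Step 5 resamples only the subgroup of $x$. One stored batch thus serves many subgroups at once, which is where the factor $D$ is saved.

**The balancing filter.** Suppose each label has a side $s(v)\in\{-1,0,1\}$, and both nonzero sides occur in $\mathcal V$. Let $q_\pm(x)$ be the forecast probabilities of those two sides. Set $a(x,v)=0$ if $s(v)=0$, and otherwise set $a(x,v)=q_{-s(v)}(x)/(q_+(x)+q_-(x))$. If labels follow the forecast, a kept label is equally likely to be on either side.

## 5. Outcome Error Bounds for Binary Treatment

Throughout, the learner's covariate distribution is balanced and otherwise arbitrary. All proofs are in Appendix A.

**Lemma 5.1.** *Given a $\kappa$-scheme, Algorithm 1 returns a forecast $q'\ge q/3$ with*

$$\mathbb E\log\frac{q'(V\mid X)}{q(V\mid X)}\ge\frac{\kappa^2Dp^2}{32n}.$$

**Lemma 5.2.** *Suppose every forecast has a $\kappa$-scheme with the balancing filter, whose channels at $x$ are efficiently computable from $x$ and $q(\cdot\mid x)$. Then, for $\delta\in(0,1]$, polynomially many decoder calls and $O\big(n^2\log|\mathcal V|/(\kappa^2D\delta^3)\big)$ examples give a classifier $\hat s:\mathcal X\to\{\pm1\}$ with $\Pr(s(V)=-\hat s(X))\le\delta$.*

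Our main result follows from a binary search on the value of $g(x)$.

**Theorem 5.3.** *Let $\mathcal G$ be any class of functions into $[0,1]$ that has an $(n,\epsilon)$-estimator. Let $\xi,\delta\in(0,1]$ and $L=\lceil\log_2(2/(\xi\epsilon))\rceil$. There is a reduction that, for every $g\in\mathcal G$, uses*

$$O\!\left(\frac{n^2}{D}\cdot\frac{L^4}{\xi^2\delta^3}\right)$$

*examples $(X,g(X))$ and returns $\hat g$ with*

$$\Pr\left(|\hat g(X)-g(X)|>\frac{(1+\xi)\,\epsilon}{2(1-2\eta)}\right)\le\delta .$$

Exact labels can be replaced by noisy ones, at a cost in accuracy.

**Theorem 5.4.** *Let $\mathcal G$ have an $(n,\epsilon)$-estimator, and let $g\in\mathcal G$. Suppose each example carries two labels in $[0,1]$ that, given $X$, are independent with mean $g(X)$. There is a reduction that uses $O(n^2/(D\epsilon^4))$ examples and returns $\hat g$ with*

$$\mathbb E(\hat g(X)-g(X))^2\le\frac{4\epsilon}{1-2\eta}.$$

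Under Gaussian noise, an estimator of a constant effect can therefore be used to learn heterogeneous effects.

**Corollary 5.5.** *Let $D=1$. Suppose $\mathcal G$ has an $(n,\epsilon)$-estimator and is closed under $g\mapsto\frac12+\lambda g$ for $0<\lambda\le\frac12$. Consider a study satisfying A1–A2 with $\mu_0,\mu_1\in\mathcal G$ and independent standard Gaussian outcome noise. From $O(n^2/\epsilon^4)$ of its units, a reduction returns $\hat\mu_0,\hat\mu_1$ with*

$$\mathbb E\big(\hat\mu_1(X)-\hat\mu_0(X)-\tau(X)\big)^2=O\big(\epsilon\log(2n/\epsilon)\big).$$

*The constants depend only on $\eta$.*

An estimator with a propensity model need not learn $g$, as randomized trials show. It must still determine, at most points, one of the two nuisance functions. Say that $\mathcal M$ *includes randomized trials* if $(g,\pi)\in\mathcal M$ implies $(g,e)\in\mathcal M$ for every constant $e\in[\eta,1-\eta]$.

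**Theorem 5.6.** *Let $D=1$. Suppose $\mathcal M$ includes randomized trials and has an $(n,\epsilon)$-estimator. There is a reduction that, for every $(g,\pi)\in\mathcal M$, uses $\mathrm{poly}(n/(\eta\epsilon\delta))$ examples $(X,g(X),\pi(X))$ and returns $\hat g,\hat\pi$ with*

$$\Pr\big(|\hat g(X)-g(X)|\cdot|\hat\pi(X)-\pi(X)|>5\epsilon\big)\le\delta .$$

*Suppose also that, for some $\omega\in(0,\epsilon]$, the estimator keeps its guarantee whenever $\tau$ is uniformly within $\omega$ of a constant. Then $n^2\,\mathrm{poly}(1/(\eta\omega\delta))$ examples suffice.*

This product is the bias of the usual doubly robust estimating equation, since

$$\mathbb E\big[(T-\hat\pi)\big(Y-\hat g-(T-\tfrac12)\tau\big)\,\big|\,X\big]=(\pi-\hat\pi)(g-\hat g).$$

### 5.1 Comparison with the pair loss

For a model $\hat\mu$, the pair loss sums $\big(Y_i-Y_k-\hat\mu_1(X_i)+\hat\mu_0(X_k)\big)^2$ over chosen pairs of a treated unit $i$ and a control $k$. Take a model with constant baseline and one effect per subgroup, and form pairs within subgroups. The minimizer is then the average paired difference in each subgroup. We clip it to $[-1,1]$, and return $0$ where there is no pair.

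**Proposition 5.7.** *Split $\mathcal X=[K]$ into $D$ equal subgroups. For $\gamma\in(0,\frac12]$, let $\mathcal G$ contain all functions into $[\frac12-\gamma,\frac12+\gamma]$.*

*(a) Using all pairs within subgroups gives an $(n,\epsilon)$-estimator with $\epsilon^2=4(1-2\eta)^2\gamma^2+O(D/(\eta n))$.*

*(b) For every $\epsilon$, using pairs with equal covariates gives an $(n,\epsilon)$-estimator with $n=O(\sqrt{KD}/(\eta\epsilon^4))$.*

*(c) Under uniform covariates, every learner with at most $K/2$ exact examples has $\Pr(|\hat g(X)-g(X)|\ge\gamma)\ge\frac14$ for some $g\in\mathcal G$.*

These calculations are of a standard kind; compare (b) with Gao & Han (2020) and Zeng et al. (2024).

**Remark.** By (a) and (c), the factor $1/(2(1-2\eta))$ in Theorem 5.3 cannot be lowered under any sample bound that is independent of the class. By (b) and (c) with $\gamma=\frac12$, the order $n^2/D$ cannot be lowered for fixed small $\epsilon$ and $\delta$. The two limits are attained by the loosest and the strictest pairing rules.

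### 5.2 Consequences for efficient estimation

Fix $\eta$ and let $D=1$. Let $\mathcal C$ be a family of classes of functions $f:\{0,1\}^d\to\{\pm1\}$. Learning with random classification noise (Angluin & Laird, 1988) means learning from $\pm1$ labels with conditional mean $rf(X)$, for known $r>0$. The allowed time is also polynomial in $1/r$.

**Corollary 5.8.** *(a) Suppose $\mathcal C$ is not PAC learnable in polynomial time. Fix $\gamma\in(0,\frac12]$ and $\xi\in(0,1)$. Then $\{\frac12+\gamma f:f\in\mathcal C\}$ has no polynomial-time estimator with $\epsilon=(1-\xi)\,2(1-2\eta)\gamma$.*

*(b) The class $\{\frac12+\lambda f:f\in\mathcal C,\ 0\le\lambda\le\frac12\}$ has an estimator running in time $\mathrm{poly}(d,1/\epsilon)$ for every $\epsilon$ if and only if $\mathcal C$ is efficiently learnable with random classification noise.*

The difference in means has error at most $2(1-2\eta)\gamma+o(1)$ and never reads the covariates. In case (a), therefore, measuring the confounders does not improve the limiting worst-case error of efficient methods.

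For an example, assume that local pseudorandom generators with every polynomial stretch exist. Daniely & Vardi (2021) prove that DNF formulas with any $\omega(1)$ number of terms are then not efficiently learnable. Such formulas are ReLU networks with two hidden layers, so (a) applies to these baselines.

## 6. Conclusion

A distribution-free effect estimator can be made to predict outcomes, whatever loss it uses. Relative to learning the baseline from exact labels, its saving in time is at most polynomial. At fixed accuracy, its saving in data is at most from order $n^2/D$ to $n$, and training on observed pairs already attains this. When a propensity model is available, the corresponding necessary condition is a small product of nuisance errors.

# Appendix

## A. Theoretical Analysis

Every outcome generated by a channel takes the values $\pm3$, so its law is determined by its mean. The phrase *under the forecast* means that $x$ is fixed and $V$ is drawn from $q(\cdot\mid x)$, conditioned on being kept. Property S1 says that the two channels have the same output law under the forecast.

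### A.1 Proof of Lemma 5.1

We have $\hat M\in[\frac12,\frac32]$, so $\rho\ge\frac13$ and $q'\ge q/3$. By S1 and $\sum_o\bar W\hat u=1$, we have $\sum_vqa\rho=\sum_vqa$. Hence $q'$ is a forecast.

**One subgroup.** Let $F_j=1+\sigma_j\hat\sigma_j/2$. For $0\le i\le n$, replace each $O_k$ with $k>i$ and $j(X_k)=j$ by a fresh draw from $\bar W(\cdot\mid X_k)$. Let $M_{j,i}$ be the resulting mean of $F_j$, averaging only over these draws and the decoder's coins.

For $i=0$, the decoder's input is independent of $\sigma_j$. Thus $\mathbb EM_{j,0}=1$ and $\mathbb E\log M_{j,0}\le0$.

For $|z|\le1$ we have $\log(1+z/2)\ge z/2-z^2/4=\frac14(1-(1-z)^2)$. Together with Jensen's inequality, this gives $\mathbb E\log M_{j,n}\ge(1-\mathrm{err}_j)/4$.

Let $M(x,o)$ be the value of $M_{j(x),I}$ with $(x,o)$ in position $I$. Define $u$ from $M$ as $\hat u$ is defined from $\hat M$. Then

$$\frac{M_{j,I}}{M_{j,I-1}}=\begin{cases}u(X_I,O_I)&\text{if }j(X_I)=j,\\1&\text{otherwise.}\end{cases}$$

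The function $u$ does not depend on $(X_I,O_I)$. We may therefore replace that entry by a fresh kept example and its channel output $(X,O)$. Averaging over $I$ telescopes, and gives

$$\mathbb E\big[\mathbf 1\{j(X)=j\}\log u(X,O)\big]\ge\frac{1-\mathrm{err}_j}{4n}.$$

**Simulation error.** Over the draws of step 3, $\hat M(x,o)$ has mean $M(x,o)$ and variance at most $1/(4J)$. On $[\frac12,\frac32]$ the second derivative of $\log$ is at least $-4$, so $\mathbb E\log\hat M\ge\log M-1/(2J)$. By Jensen's inequality, simulation does not increase the expected logarithm of the denominator. Hence

$$\mathbb E\big[\mathbf 1\{j(X)=j\}\log\hat u(X,O)\big]\ge\frac{b_j}{4n},\qquad b_j:=1-\mathrm{err}_j-\frac\kappa4 .\tag{1}$$

We have $b_j\le1$, and S2 gives $\sum_jp_jb_j\ge3\kappa/4$.

**Combining subgroups.** Let $\lambda_j=\Pr(j\in S)=1-(1-pp_j)^\nu$. Balance gives $pp_j\le2/D$, so

$$0\le\nu pp_j-\lambda_j\le\binom\nu2(pp_j)^2\le\frac\kappa4\,\nu pp_j .$$

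Therefore $\sum_j\lambda_jb_j\ge\nu p\kappa/2\ge\kappa^2Dp/8$.

Wherever the forecast is updated, concavity gives

$$\log(q'/q)\ge a\log\rho\ge a\sum_oW_{\sigma_j}\log\hat u .$$

An expectation weighted by $a$ equals $p$ times the expectation over kept examples. Since $S$ is independent of the other draws, (1) yields

$$\mathbb E\log(q'/q)\ge\frac p{4n}\sum_j\lambda_jb_j\ge\frac{\kappa^2Dp^2}{32n}.\qquad\blacksquare$$

### A.2 Proof of Lemma 5.2

Start from the uniform forecast. In each round, filter $\lceil2n/\delta\rceil$ fresh examples. If at least $n$ are kept, apply Algorithm 1 using the first $n$. Otherwise leave the forecast unchanged. Given that an update occurs, these $n$ examples are i.i.d. from the kept law.

If $p\ge\delta$, Markov's inequality for the waiting time shows that an update occurs with probability at least $\frac12$. Conditionally on the past, the score $\mathbb E\log q(V\mid X)$ therefore increases in expectation by at least

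$$\alpha p^2\,\mathbf 1\{p\ge\delta\},\qquad\alpha:=\frac{\kappa^2D}{64n}.\tag{2}$$

The score starts at $-\log|\mathcal V|$ and never exceeds $0$. Run $R=\lceil\log|\mathcal V|/(\alpha\delta^2)\rceil$ rounds, and select the forecast at the start of a uniformly random round. It satisfies $\mathbb E[p^2\mathbf 1\{p\ge\delta\}]\le\delta^2$, so $\mathbb Ep\le2\delta$.

Let $\hat s(x)$ be the nonzero side with the larger forecast probability. If $s(V)=-\hat s(X)$, then $a(X,V)\ge\frac12$. The error probability is thus at most $4\delta$. Replacing $\delta$ by $\delta/4$ gives the stated error and sample size.

To evaluate a forecast at $x$, apply the stored updates in order. Each needs only the previous forecast at the same $x$ and at most $5J$ decoder calls, so the total cost is polynomial. All forecasts are at least $3^{-R}/|\mathcal V|$. They can therefore be rounded to polynomially many bits after each round with exponentially small loss in score. $\blacksquare$

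### A.3 Proof of Theorem 5.3

Set $\theta=(1+\xi/2)\epsilon$ and $\gamma=\theta/(2(1-2\eta))$. If $\gamma\ge\frac12$, return $\hat g=\frac12$. Otherwise $\theta<1$, and we proceed as follows.

**One comparison.** Fix a computable function $c:\mathcal X\to[0,1]$. If $|g(X)-c(X)|\le\gamma$, let $V=0$. Otherwise let $V$ have the sign of $g(X)-c(X)$ and a random magnitude in $\{\gamma,1\}$, chosen so that $\mathbb E[V\mid X]=g(X)-c(X)$. The side of a label is its sign, and we use the balancing filter.

For a forecast $q$, let $v_+(x)$ and $v_-(x)$ be the forecast means of $V$ on the two sides. Put $w=(v_+-v_-)/2$, so that $w\ge\gamma$. Given $(x,v)$, channel $\sigma$ generates $(T,Y)$ with

$$\Pr(T=1)=\frac12-\frac{\sigma s(v)\theta}{4w(x)},\qquad\mathbb E[Y\mid T]=c(x)+v+(T-\tfrac12)\sigma\theta .$$

Since $\theta/(4\gamma)=\frac12-\eta$, the treatment probability lies in $[\eta,1-\eta]$. The outcome mean lies in $[-3,3]$.

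Under the forecast the side is uniform. Hence $T$ is uniform and

$$\mathbb E[V\mid T]=\frac{v_++v_-}2-(T-\tfrac12)\sigma\theta .$$

It follows that $\mathbb E[Y\mid T]=c+(v_++v_-)/2$ for both signs, which proves S1.

Under the true law the side is a function of $X$. The filter therefore only reweights the covariates, and $T$ is independent of $V$ given $X$. The generated units satisfy

$$\mathbb E[Y\mid X,T]=g(X)+(T-\tfrac12)\sigma_{j(X)}\theta ,$$

so Definition 2.1 applies to them. Let the decoder clip $\hat\tau/\theta$ to $[-1,1]^D$. Its risk is at most $(1+\xi/2)^{-2}\le1-\xi/2$, which proves S2 with $\kappa=\xi/2$.

Apply Lemma 5.2 with error $\delta/L$. From $O(n^2L^3/(D\xi^2\delta^3))$ examples we obtain $\hat s$ with

$$\Pr\big(\hat s(X)\,(g(X)-c(X))<-\gamma\big)\le\delta/L .\tag{3}$$

**Binary search.** Let $c_0=r_0=\frac12$. Given $c_\ell$, obtain $\hat s_\ell$ from (3) using fresh examples, and set

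$$c_{\ell+1}=c_\ell+\hat s_\ell\,\frac{r_\ell-\gamma}2,\qquad r_{\ell+1}=\frac{r_\ell+\gamma}2 .$$

Then $r_\ell-\gamma=2^{-\ell}(\frac12-\gamma)$, and every $c_\ell$ takes values in $[0,1]$.

Suppose $|g-c_\ell|\le r_\ell$ at $x$, and the event in (3) does not occur there. Then $\hat s_\ell(g-c_\ell)\in[-\gamma,r_\ell]$, so $|g-c_{\ell+1}|\le r_{\ell+1}$ at $x$. By a union bound, $\hat g=c_L$ satisfies, with probability at least $1-\delta$,

$$|\hat g(X)-g(X)|\le\gamma+\frac{\xi\epsilon}4\le\frac{(1+\xi)\epsilon}{2(1-2\eta)}.\qquad\blacksquare$$

### A.4 Proof of Theorem 5.4

The claim is trivial for $\epsilon>\frac14$, so assume $\epsilon\le\frac14$. Round the two labels independently to bits with the same means, and let $V\in\{0,1,2\}$ be their sum. From a label $v$, generate $(Z,Z')$ uniformly among the pairs of bits with sum $v$. Under the true law, $Z$ and $Z'$ are independent Bernoulli$(g(X))$ variables given $X$.

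When $V\sim q(\cdot\mid x)$, let $m(x)$ be the common mean of $Z$ and $Z'$, and let $w(x)$ be their covariance. We use two kinds of update.

**Update from the estimator.** Let $\theta=2\epsilon$ and $w_0=\epsilon/(1-2\eta)$. Use the filter $a=\mathbf 1\{w(x)\ge w_0\}$. Channel $\sigma$ generates $(T,Y)$ with

$$\Pr(T=1)=\frac12-\frac{\sigma\theta\,(Z'-m)}{4w},\qquad\mathbb E[Y\mid T,Z,Z']=Z+(T-\tfrac12)\sigma\theta .$$

On kept examples the treatment probability lies in $[\eta,1-\eta]$.

Under the forecast, $T$ is uniform and $\mathbb E[Z\mid T]=m-(T-\frac12)\sigma\theta$. Thus $\mathbb E[Y\mid T]=m$, and S1 holds.

Under the true law, $T$ and $Z$ are independent given $X$. The study therefore has baseline $g$ and effect $\sigma_{j(X)}\theta$. Clipping $\hat\tau/\theta$ gives S2 with $\kappa=\frac34$. A round as in Appendix A.2, with $\delta=\epsilon$, gains the amount (2).

**Calibration update.** Let $\phi(x,v)=(Z-m)(Z'-m)-w$, which depends on the bits only through $v$. We have $|\phi|\le2$ and $\sum_vq\phi=0$. Its true mean is

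$$\beta=\mathbb E(g(X)-m(X))^2-\mathbb E\,w(X).\tag{4}$$

Let $\hat\beta$ be the average of $\phi$ over $R$ fresh examples, and set $q'=q(1+\hat\beta\phi/8)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, the expected gain is at least

$$\frac{\beta^2}8-\frac{\beta^2+4/R}{16}=\frac{\beta^2}{16}-\frac1{4R}.$$

**Combining the updates.** Run $R=\lceil1/(\alpha\epsilon^2)\rceil$ rounds from the uniform forecast, choosing between the two updates by a fair coin. The total expected gain is at most $\log3$, and $\alpha\le\frac1{16}$. At the start of a uniformly random round,

$$\mathbb E\big[p^2\mathbf 1\{p\ge\epsilon\}+\beta^2\big]\le\frac{2\log3+1/4}{\alpha R}\le3\epsilon^2 .$$

Hence $\mathbb Ep\le3\epsilon$ and $\mathbb E|\beta|\le2\epsilon$. Return $\hat g=m$ from that round. Since $w\le\frac14$, equation (4) gives

$$\mathbb E(\hat g-g)^2\le2\epsilon+w_0+\tfrac14\mathbb Ep\le\frac{4\epsilon}{1-2\eta}.$$

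The number of examples is $O(R(n/\epsilon+R))=O(n^2/(D\epsilon^4))$. $\blacksquare$

### A.5 Proof of Corollary 5.5

Let $N=\Theta(n^2/\epsilon^4)$ be a sample size sufficient for Theorem 5.4. By Chebyshev's inequality, $\lceil2N/\eta\rceil$ units include $N$ from each arm, except with probability $O(\epsilon)$.

Fix an arm $t$. We use Gaussian splitting (see Rasines & Young, 2023). For an independent standard Gaussian $\zeta$, the variables $Y+\zeta$ and $Y-\zeta$ are independent given $X$, each with law $\mathcal N(\mu_t(X),2)$.

Clip both to $[-B,B]$, where $B=C\sqrt{\log(2n/\epsilon)}$. Convert each clipped value $y$ to a bit with mean $\frac12+y/(2B)$. For a large constant $C$, the conditional means of the bits are within $(\epsilon/2n)^5$ of $\frac12+\mu_t/(2B)$, which belongs to $\mathcal G$. The whole sample can therefore be coupled with one satisfying the hypothesis of Theorem 5.4, except with probability $O(\epsilon)$.

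Apply that theorem, undo the rescaling, and clip to $[0,1]$. This estimates $\mu_t$ with mean squared error $O(B^2\epsilon)$ under the covariate law of arm $t$. By A1, passing to the population law costs a factor of at most $1/\eta$. Combining the two arms proves the claim. $\blacksquare$

### A.6 Proof of Theorem 5.6

For the first claim take $\omega=\epsilon^2/n$. For the second use the given $\omega$. Partition $[0,1]\times[\eta,1-\eta]$ into $B=O(\Delta^{-2})$ boxes with sides at most $\Delta=c_0\eta\epsilon\omega$, where $c_0$ is a small absolute constant.

Take two boxes with centers $(g_+,\pi_+)$ and $(g_-,\pi_-)$. Put $G=g_+-g_-$ and $H=\pi_+-\pi_-$. Call the boxes *far* if $|GH|\ge4\epsilon$, which implies $|G|,|H|\ge4\epsilon$. For a far pair, set

$$\bar g=\frac{g_++g_-}2,\qquad e=\frac{\pi_++\pi_-}2,\qquad\theta=\frac{GH}{4e(1-e)}.$$

Since $|H|\le2\min(e,1-e)$, we have $4\epsilon\le|\theta|\le1$.

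**Labels.** Let $V=0$, with side $0$, if $(g(X),\pi(X))$ lies in neither box. If it lies in box $s$, let $V=(s,\tilde g,\tilde\pi)$, with side $s$. Here $\tilde g$ and $\tilde\pi$ are independent random endpoints of the two intervals defining the box, with means $g(X)$ and $\pi(X)$. There are nine labels.

Use the balancing filter. Write $\mathbb E_s$ for expectation under the forecast at $x$, given side $s$. Each channel either emits a pair $(T,Y)$ or outputs a blank.

**Channel $-$.** Emit with probability $h_s$, where $h_++h_-=1$ and $\sum_sh_s\mathbb E_s\tilde\pi=e$. Draw $T$ from Bernoulli$(\tilde\pi)$, and independently draw $Y$ with mean $\tilde g$. Solving the two equations gives $h_s=\frac12+O(\Delta/\epsilon)$.

Under the forecast, emission has probability $\frac12$, and an emitted unit is treated with probability $e$. Its outcome means in the two arms are

$$m_1=\frac{\sum_sh_s\mathbb E_s[\tilde\pi\tilde g]}e=\bar g+\frac{GH}{4e}+O(c_0\omega),$$

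$$m_0=\frac{\sum_sh_s\mathbb E_s[(1-\tilde\pi)\tilde g]}{1-e}=\bar g-\frac{GH}{4(1-e)}+O(c_0\omega).$$

Both lie in $[0,1]$. For small $c_0$, the function $\tau(x)=m_1-m_0$ is uniformly within $\omega$ of $\theta$.

**Channel $+$.** Emit with probability $h'_s$, where $h'_++h'_-=1$ and $\sum_sh'_s\mathbb E_s\tilde g=(m_0+m_1)/2$. Draw $T$ from Bernoulli$(e)$, and draw $Y$ with mean $\tilde g+(T-\frac12)\tau(x)$. Here

$$h'_+=\frac12+\frac H8\Big(\frac1e-\frac1{1-e}\Big)+O(c_0),$$

and the middle term has absolute value at most $\frac14$. For small $c_0$, all of $h_\pm$ and $h'_\pm$ lie in $[\frac18,\frac78]$.

Under the forecast, this channel also emits with probability $\frac12$, treats with probability $e$, and has outcome means $m_0$ and $m_1$. This proves S1.

**Decoding.** Under the true law, filtering and emission only reweight the covariates. Channel $-$ emits a study with nuisances $(g,\pi)$ and zero effect, so $\mathbb E\hat\tau^2\le\epsilon^2$.

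Channel $+$ emits a study with nuisances $(g,e)$ and effect $\tau(x)$. We claim that $\mathbb E(\hat\tau-\theta)^2\le4\epsilon^2$. Under the extra hypothesis, this is the triangle inequality. Without it, replacing $\tau$ by $\theta$ changes the law of $n$ units by at most $n\omega/12$ in total variation. The loss is at most $4$, so the mean squared error is at most $\epsilon^2+n\omega/3\le4\epsilon^2$.

Give the decoder $64n$ channel outputs. It runs the estimator on the first $n$ emitted units and clips $2\hat\tau/\theta-1$ to $[-1,1]$. If there are too few units, which has probability at most $\frac18$, it returns $0$. Its risk is at most $\frac12(\frac14+1)+\frac18=\frac34$. Thus S2 holds with $\kappa=\frac14$ and with $64n$ in place of $n$.

**Choosing a box.** By Lemma 5.2, each far pair has a classifier with error at most $\delta/B^2$. Together they use $O(n^2B^8/\delta^3)$ examples. At $x$, return the center of a box that loses none of its comparisons, or an arbitrary center if there is none.

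With probability at least $1-\delta$, the true box wins all its comparisons. An undefeated box then exists, and no undefeated box is far from the true one. The product of the errors is then at most $4\epsilon+3\Delta\le5\epsilon$. $\blacksquare$

### A.7 Proof of Proposition 5.7

Let $P_j$ be the probability of subgroup $j$.

**(a)** The estimate is the difference in means within each subgroup. Condition on a subgroup and write $e=\mathbb E\pi$. The bias is $\mathrm{Cov}(g,\pi)/(e(1-e))$. By convexity of $|\cdot-e|$ on $[\eta,1-\eta]$,

$$|\mathrm{Cov}(g,\pi)|\le\gamma\,\mathbb E|\pi-e|\le2\gamma\,\frac{e(1-e)-\eta(1-\eta)}{1-2\eta}.$$

Since $e(1-e)\le\frac14$, the absolute bias is at most $2(1-2\eta)\gamma$.

The count in each arm is binomial with mean at least $n\eta P_j$. The variance and the chance of an empty arm therefore contribute $O(1/(n\eta P_j))$. Multiplying by $P_j$ and summing proves (a).

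**(b)** Form $k=\lceil C/\epsilon^2\rceil$ batches whose sizes are independent Poisson variables with mean $b=8\sqrt{KD}/(\eta\epsilon^2)$. A sample of size $n=\lceil2kb\rceil$ supplies them, except with probability at most $1/k$. In each batch and subgroup, choose one treated–control pair with equal covariates if one exists, without looking at outcomes.

Subgroups with $P_j<\epsilon^2/(8D)$ contribute at most $\epsilon^2/2$ to the risk. For any other subgroup, the independence of Poisson counts shows that a batch has no pair with probability at most

$$\exp\Big(-\frac14\sum_{x:\,j(x)=j}\min\{1,\,b\eta\Pr(X=x)\}^2\Big)\le\exp(-\tfrac14).$$

For the last step, either one term equals $1$, or Cauchy–Schwarz bounds the sum below by $(b\eta P_j)^2D/K\ge1$.

The number of pairs in the subgroup is thus binomial with mean at least $k/5$. Given covariates and treatments, their differences are independent, bounded and unbiased for the effect. The remaining risk is $O(1/k)$, which is at most $\epsilon^2/2$ for large $C$.

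**(c)** Draw the values $g(x)$ independently and uniformly from $\{\frac12-\gamma,\frac12+\gamma\}$. The test point is absent from the training set with probability at least $\frac12$. In that case any prediction is at distance at least $\gamma$ from $g(X)$ with probability at least $\frac12$. $\blacksquare$

### A.8 Proof of Corollary 5.8

**(a)** Given such an estimator, Theorem 5.3 returns $\hat g$ within $(1-\xi^2)\gamma<\gamma$ of $g$, except with probability $\delta$. The sign of $\hat g-\frac12$ then predicts $f$ with expected error at most $\delta$, in time $\mathrm{poly}(d,1/\delta)$. By Markov's inequality this is a PAC learner, a contradiction.

**(b)** Suppose the estimator exists. From a noisy label $U$ with mean $rf(X)$, draw $(z,z')\in\{\pm1\}^2$ with probability

$$\tfrac14\big(1+\tfrac12U(z+z')+\tfrac14r^2zz'\big).$$

These numbers are nonnegative and sum to one. Averaging over $U$ gives $\frac14(1+\frac r2fz)(1+\frac r2fz')$. Hence $(1+z)/2$ and $(1+z')/2$ are conditionally independent with mean $\frac12+\frac r4f$. Theorem 5.4 yields a classifier with expected error $O(\epsilon/r^2)$, and we take $\epsilon$ polynomially small.

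Conversely, suppose the learner exists. For each $(\lambda',\tau')$ in a grid on $[0,\frac12]\times[-1,1]$, form a candidate regression function

$$\tfrac12+\lambda'h(x)+(t-\tfrac12)\tau'.$$

If $\lambda'<\epsilon$, take $h=0$. Otherwise obtain $h$ by running the learner with $r=\lambda'/5$ and target expected error $\epsilon^2$. Feed it $\pm1$ labels with mean $(Y-\frac12-(T-\frac12)\tau')/5$, and stop it at its time bound.

Let $N$ bound the learner's sample size in all these runs, and take the grid spacing to be $\epsilon^2/N$. At the grid point nearest to $(\lambda,\tau)$, the learner's input is within $O(\epsilon^2)$ in total variation of a valid noisy sample. That candidate therefore has expected excess squared loss $O(\epsilon^2)$. The same bound holds directly if $\lambda'<\epsilon$ at that point.

Least squares over this polynomial list, on polynomially many fresh units, selects a candidate with expected excess loss $O(\epsilon^2)$. Taking the variance over $T$ given $X$ shows that a candidate's excess loss is at least $\eta(1-\eta)(\tau'-\tau)^2$. The selected $\tau'$ thus has mean squared error $O(\epsilon^2)$, and rescaling $\epsilon$ completes the proof. $\blacksquare$

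## B. Limitations

1. The estimator must work for every covariate distribution, because the reductions reweight covariates. Guarantees for one fixed distribution are not covered.
2. Theorems 5.3 and 5.6 use exact labels. This suffices for transferring hardness, but these learners cannot be run directly on an observational dataset. With one noisy label per example, we prove reductions only in the Gaussian and Boolean settings above.
3. Optimality is proved for the accuracy constant of Theorem 5.3, and for its dependence on $n$ and $D$ at fixed accuracy. We do not claim that the sample bounds are optimal in the other parameters. The reductions run in polynomial time but are not intended as practical training methods.
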